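# Exact Large and Moderate Deviation Principles for Cross-Validated Kernel Regression with Functional Data on a Manifold

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study the Nadaraya–Watson estimator with a bandwidth selected by leave-one-out cross-validation. The covariate lies on a closed connected $d$-dimensional submanifold of a Hilbert space, its density is positive and $C^1$, the regression function is $C^2$ and nonconstant, and the errors are homoscedastic and sub-Gaussian. Conditionally on the design, we prove a joint large deviation principle for the selected bandwidth and the estimation error at a point. It holds at the scale of the optimal bandwidth and at finer scales well inside the search interval, provided that the speed is $o(\sqrt n)$ or the errors are Gaussian. The rate function is the value of a convex problem involving only the kernel and $d$. It gives the exact exponent of the probability of undersmoothing. It also shows that the exponent of the error changes from quadratic to linear at deviations of order $n^{-(4-d)/(2d+8)}$, and it identifies the slope. On a wide enough search interval, the classical moderate deviation principle therefore survives cross-validation exactly when the deviations are of smaller order than this threshold. Under a further condition on the speed, the principles also hold unconditionally.

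## 1. INTRODUCTION

Kernel smoothing requires little more than a distance between covariates, which makes the Nadaraya–Watson estimator a basic tool of functional data analysis [10]. Observed curves often depend on a few hidden parameters, such as a shift or a time warp. They then lie on a finite-dimensional manifold in a function space [6]. This is the framework of the present paper.

Large and moderate deviation principles describe the probability that an estimator misses its target by many standard deviations. For a nonrandom bandwidth they are well understood; see [23] for vector covariates and [17, 19] for functional ones. Throughout the moderate range, the exponent is that of a Gaussian law.

In practice, however, the bandwidth is computed from the data. The usual way to allow for this is to prove results that are uniform in the bandwidth [9]. Berrahou, Bouzebda and Douge [3] did so for moderate deviations, over a window $[c_1h_n,c_2h_n]$. In their Section 5 they state the same Gaussian principle for the cross-validated bandwidth. To pass from the first statement to the second, one must know that cross-validation leaves the window with a probability that is negligible on the exponential scale considered. No such estimate is given in [3]. We shall see that it can fail, and the conclusion with it.

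Much is known about the typical behavior of cross-validation. It is asymptotically optimal [14, 24], and the selected bandwidth obeys a central limit theorem [13]. On manifolds, the order of a bandwidth selected by multifold cross-validation was obtained recently in [28]. Its occasional severe undersmoothing has been widely discussed [18]. For related criteria, Woodroofe [27] found the limit law of the number of superfluous parameters in nested models, while Kneip [15] and Wahba and Wang [26] proved exponential upper bounds. To our knowledge, no rate function has been identified for a cross-validated bandwidth or for the estimator that uses it.

We determine the joint rate function of these two quantities. To illustrate, let $d=1$ and let the search start at $h=n^{-1/2}$. Under the assumptions of Section 3,

$$
-\log \mathbb P\big(\widehat r_n(x,\widehat h_n)-r(x)>\delta_n\big)\sim
\begin{cases}
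\dfrac{nh_nf(x)\,\delta_n^2}{2\kappa\sigma^2}, & n^{-2/5}\ll\delta_n\ll n^{-3/10},\\[3mm]
c_K\dfrac{\sqrt{nVf(x)}\;\delta_n}{\sigma}, & n^{-3/10}\ll\delta_n\ll1 .
\end{cases}
$$

Here $h_n$ is the optimal bandwidth, $f$ the design density, $V$ the volume of the manifold and $\sigma^2$ the error variance. The constants $\kappa$ and $c_K$ depend only on the kernel. Moreover, for a third such constant $\gamma_K$,

$$
-\log\mathbb P(\widehat h_n\le\rho_n)\sim\gamma_KV/\rho_n,\qquad n^{-1/2}\ll\rho_n\ll h_n .
$$

We also obtain the transition between the two regimes of the error.

The proof approximates the whole cross-validation curve, with exponential accuracy, by a linear functional of the spectrum of the noise. The cost of an atypical spectrum is of the type known for Gaussian quadratic forms [2, 4, 11]. The comparison of a kernel matrix with the Laplace–Beltrami operator, through sets attached to the sample points, is an idea from the study of graph Laplacians [12]. A further difficulty is that the minimizer of a curve does not depend continuously on the curve. We resolve it by showing that any tie between minimizers can be broken at an arbitrarily small cost.

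Section 2 introduces the model and Section 3 states the theorems. Section 4 applies them to the bandwidth and to the regression estimate. Section 5 indicates their limits. The proofs occupy Sections 6 and 7, and the published results used in them are stated in Appendix A.

## 2. THE CROSS-VALIDATED PROCESS

Let $\mathcal M$ be a compact connected $C^\infty$ submanifold without boundary, of dimension $d\ge1$, of a separable Hilbert space $\mathcal E$. It carries the induced Riemannian structure, with total volume $V$ and Laplace–Beltrami operator $\Delta$. We observe independent copies $(X_i,Y_i)$, $1\le i\le n$, of $(X,Y)$, where $X$ has density $f$ on $\mathcal M$ and

$$Y=r(X)+\sigma\varepsilon,\qquad\sigma>0 .$$

Put $K_h(y,z)=K(\|y-z\|_{\mathcal E}/h)$. With $0/0=0$, the estimator and the cross-validation criterion are

$$
\widehat r_n(y,h)=\frac{\sum_iK_h(y,X_i)Y_i}{\sum_iK_h(y,X_i)},\qquad
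\mathrm{CV}(h)=\sum_{i=1}^n\big(Y_i-\widehat r_n^{\,(-i)}(X_i,h)\big)^2,
$$

where $\widehat r_n^{\,(-i)}$ is computed without the $i$th observation. Neither requires knowledge of $\mathcal M$. Let $\widehat h_n$ be any measurable point of a nonrandom interval $[\underline h_n,\overline h_n]$ at which $\mathrm{CV}$ is within $1/n$ of its infimum over that interval.

Normalize $K$ by $\int_{\mathbb R^d}K(|w|)\,dw=1$, and set

$$
\kappa=\int_{\mathbb R^d}K(|w|)^2dw,\qquad
\beta=\frac12\Big(\int_{\mathbb R^d}w_1^2K(|w|)\,dw\Big)\frac{\operatorname{div}(f^2\nabla r)}{f^2}.
$$

The usual expansion of the mean squared error, multiplied by $n/\sigma^2$, is

$$
R_n(h)=\kappa Vh^{-d}+\frac{nh^4}{\sigma^2}\int_{\mathcal M}\beta^2f .
$$

Its minimizer $h_n$ is a constant multiple of $n^{-1/(d+4)}$. The quantity

$$D_n=Vh_n^{-d}\asymp n^{d/(d+4)}$$

is the effective number of parameters of the optimal fit. Finally, fix $x\in\mathcal M$ and put

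$$
\widehat Z_n=\frac{\sqrt{nVf(x)}}{\sigma}\big(\widehat r_n(x,\widehat h_n)-r(x)\big).
$$

We abbreviate "large deviation principle" to LDP, in the sense of [8], and write $a_n\ll b_n$ for $a_n=o(b_n)$.

## 3. MAIN RESULTS

The following assumptions are used throughout.

**(A1)** $K$ is nonnegative, nonincreasing and Lipschitz on $[0,1]$, vanishes on $(1,\infty)$, and is normalized as above.

**(A2)** $f$ is positive and $C^1$; $r$ is $C^2$ and nonconstant.

**(A3)** $\varepsilon$ is independent of $X$, with $\mathbb E\varepsilon=0$, $\mathbb E\varepsilon^2=1$, and $\mathbb Ee^{c\varepsilon^2}<\infty$ for some $c>0$.

**(A4)** $(n^{-1}\log n)^{1/d}\ll\underline h_n\ll h_n\ll\overline h_n\ll1$.

A statement holds *conditionally* if it holds under $\mathbb P(\,\cdot\mid X_1,X_2,\dots)$ for almost every design sequence. For unconditional statements at speed $v_n$ we add:

**(U)** $v_n\ll\min(\sqrt n,\ n\underline h_n^d)$.

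### Discussion of Assumptions

Condition (A1) covers the uniform and Epanechnikov kernels, and all kernels allowed in [3]. Under (A2), $\beta\not\equiv0$, since $\int r\operatorname{div}(f^2\nabla r)=-\int f^2|\nabla r|^2<0$. The small ball probabilities are of order $h^d$, which is the polynomial case of [3]. Examples include random shifts of a smooth periodic curve in $L^2[0,1]$, and data on spheres or tori. When $d\le3$, the choice $\underline h_n=n^{-1/(2d)}$ meets every requirement on $\underline h_n$ below, including (U), for all speeds $v_n\ll\sqrt n$.

### The Rate Functions

Let $\lambda$ be the image on $[0,\infty)$ of the measure $(2\pi)^{-d}dw$ under $w\mapsto|w|$. Define

$$
k(|w|)=\int_{\mathbb R^d}e^{i\langle w,z\rangle}K(|z|)\,dz,\qquad a=k^2-2k,
$$

and write $k_s(\omega)=k(s\omega)$ and $a_s(\omega)=a(s\omega)$. The function $k$ is real and Lipschitz, vanishes at infinity, and satisfies $|k|\le k(0)=1$ and $\int k^2d\lambda=\kappa$.

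A *profile* is a pair $\xi=(m,\nu)$, where $m\in L^2(\lambda)$ and $\nu$ is a nonnegative Radon measure on $[0,\infty)$. Write $\nu=q\lambda+\nu^{\perp}$ for its Lebesgue decomposition. The measure $\nu$ describes the energy of the noise at each frequency, and $m$ describes the part of the noise that adds up coherently at $x$. The typical profile is $(0,\lambda)$. The cost of a profile is

$$
H(\xi)=\int\psi(m,q)\,d\lambda+\tfrac12\nu^\perp([0,\infty)),\qquad
\psi(m,q)=\tfrac12\big(q-1-\log(q-m^2)\big),
$$

with $\psi=\infty$ when $q\le m^2$. The function $\psi$ is convex, and $\psi(m,q)\ge\max\{m^2/2,\psi(0,q)\}$.

For $\vartheta\in\{0,1\}$ and $s>0$, put $R^\vartheta(s)=\kappa(s^{-d}+\vartheta\,d\,s^4/4)$ and

$$
\Phi_\xi(s)=R^\vartheta(s)+\int a_s\,d(\nu-\lambda),\qquad
\Lambda_\xi(s)=\int k_s\,m\,d\lambda .
$$

These integrals converge when $H(\xi)<\infty$ (Lemma 6.3). For $0<t<\infty$ and $u\in\mathbb R$, define

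$$
I_\vartheta(t,u)=\inf\big\{H(\xi):\ \Lambda_\xi(t)=u,\ \ \Phi_\xi(t)\le\Phi_\xi(s)\text{ for all }s>0\big\}. \tag{3.1}
$$

Set $I_0(\infty,0)=0$, and $I_\vartheta(\infty,u)=\infty$ in all other cases. Both functions depend only on $K$ and $d$.

**Theorem 3.1.** *Assume (A1)–(A4). Let either $\rho_n=h_n$ and $\vartheta=1$, or $\underline h_n\ll\rho_n\ll h_n$ and $\vartheta=0$. Put $v_n=V\rho_n^{-d}$, and suppose that $v_n\ll\sqrt n$ or that $\varepsilon$ is Gaussian. Then, conditionally,*

$$\big(\widehat h_n/\rho_n,\ \widehat Z_n/v_n\big)$$

*satisfies the LDP in $(0,\infty]\times\mathbb R$ with speed $v_n$ and good rate function $I_\vartheta$. Under (U), the same holds unconditionally.*

The next theorem gives a dual formula for the rate function and describes its scaling.

**Theorem 3.2.** *Assume (A1).*

*(i) Fix $t\in(0,\infty)$. For a finitely supported nonnegative measure $\pi$ on $(0,\infty)$, put $g_\pi=\int(a_t-a_s)\,\pi(ds)$. Then*

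$$
I_\vartheta(t,u)=\frac12\sup_{\pi:\ \inf g_\pi>-1}\left\{\int\big(R^\vartheta(t)-R^\vartheta(s)\big)\pi(ds)+\int\big(\log(1+g_\pi)-g_\pi\big)d\lambda+\frac{u^2}{\int k_t^2(1+g_\pi)^{-1}d\lambda}\right\}.
$$

*(ii) For $t<\infty$, $I_0(t,u)=t^{-d}I_0(1,t^du)$. The constants*

$$\gamma_K=I_0(1,0),\qquad c_K=\inf_{u>0}\frac{I_0(1,u)}{u}$$

*are finite and positive, and*

$$\inf_uI_0(t,u)=\gamma_Kt^{-d},\qquad\inf_tI_0(t,u)=c_K|u| .$$

*(iii) There are $t_j\to0$ and $u_j\to\infty$ with $I_1(t_j,u_j)=O(u_j)$.*

Smaller deviations are not affected by the selection.

**Theorem 3.3.** *Assume (A1)–(A4). Let $\sqrt{D_n}\ll z_n\ll D_n$, and suppose that $z_n\ll\sqrt n$ or that $\varepsilon$ is Gaussian. Then, conditionally, $\widehat Z_n/z_n$ satisfies the LDP with speed $v_n=z_n^2/(\kappa D_n)$ and rate function $u^2/2$. Under (U), the same holds unconditionally.*

The three theorems are proved in Section 6.

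**Remark 3.1.** Every admissible profile in (3.1) bounds the rate function from above, and every $\pi$ in Theorem 3.2 bounds it from below. The choice $\pi=0$ gives $u^2t^d/(2\kappa)$, the rate function at a nonrandom bandwidth. In particular,

$$I_0(t,u)\ge\max\big\{\gamma_Kt^{-d},\ u^2t^d/(2\kappa)\big\}. \tag{3.2}$$

## 4. APPLICATIONS

Assumptions (A1)–(A4) remain in force, and all statements are conditional. Corollaries 4.1 and 4.2 also hold unconditionally when their speeds satisfy (U). The proofs are in Section 6.

### 4.1. The Selected Bandwidth

**Corollary 4.1.** *(i) If $d\le3$ or $\varepsilon$ is Gaussian, then $\widehat h_n/h_n$ satisfies the LDP with speed $D_n$ and good rate function $I_1(t,0)$, which vanishes only at $t=1$.*

*(ii) Let $\underline h_n\ll\rho_n\ll h_n$. If $\rho_n^{-d}\ll\sqrt n$ or $\varepsilon$ is Gaussian, then*

$$\log\mathbb P(\widehat h_n\le\rho_n)\sim-\gamma_KV\rho_n^{-d}.$$

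Thus overfitting has a fixed cost $\gamma_K$ per effective parameter, which does not depend on $r$, $f$, $\sigma$ or the shape of $\mathcal M$. In case (i), Theorem 3.2(iii) shows that $\widehat h_n$ leaves any window $[c_1h_n,c_2h_n]$ with probability at least $e^{-CD_n}$. Uniformity over such a window therefore cannot control deviations at speeds much larger than $D_n$.

### 4.2. The Kernel Regression Function Estimate

**Corollary 4.2.** *(i) If $d\le3$ or $\varepsilon$ is Gaussian, then $\widehat Z_n/D_n$ satisfies the LDP with speed $D_n$ and good rate function $J(u)=\inf_tI_1(t,u)$.*

*(ii) Let $D_n\ll z_n\ll\underline h_n^{-d}$. If $z_n\ll\sqrt n$ or $\varepsilon$ is Gaussian, then $\widehat Z_n/z_n$ satisfies the LDP with speed $z_n$ and rate function $c_K|u|$. In particular,*

$$\log\mathbb P(\widehat Z_n>z_n)\sim-c_Kz_n .$$

**Corollary 4.3.** *If $d\le3$, assume $\underline h_n=O(n^{-1/(2d)})$. Let $w_n\to\infty$ and $nh_n^d/w_n^2\to\infty$. Then $w_n(\widehat r_n(x,\widehat h_n)-r(x))$ satisfies the LDP with speed $nh_n^d/w_n^2$ and rate function $f(x)u^2/(2\kappa\sigma^2)$ if and only if*

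$$w_n\gg n^{(4-d)/(2d+8)} .$$

*Hence the classical principle holds over the whole moderate range if and only if $d\ge4$.*

**Remark 4.1.** The joint principle also shows how a large error arises. In Corollary 4.2(ii), given $\widehat Z_n>z_n$, the selected bandwidth is of exact order $z_n^{-1/d}\ll h_n$ with probability tending to one. Indeed, by (3.2), the infimum of $I_0$ over $\{u\ge1,\ t\notin(1/L,L)\}$ exceeds $c_K$ when $L$ is large.

## 5. CONCLUSIONS

In the model considered, cross-validation leaves the deviations of the kernel estimator unchanged at speeds below the effective number of parameters. Above that level the selection itself determines them, and the exponent is linear. The rate functions are given by two dual variational formulas; we have no closed form for $\gamma_K$ or $c_K$. The proofs use the finite intrinsic dimension, the absence of a boundary and the constant error variance. Covariates with exponentially small ball probabilities, such as Brownian paths, are not covered.

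## 6. PROOFS

Dividing $Y$ by $\sigma$, we take $\sigma=1$. We write $v,\rho,R$ for $v_n,\rho_n,R_n$. The symbol $|\cdot|$ denotes the norm of $\mathbb R^n$ or of $L^2(\mathcal M)$. For a function $\phi$ on $[0,\infty)$, let $\|\phi\|_\lambda$ be its $L^2(\lambda)$ norm and put $\|\phi\|_*=\|\phi\|_\infty+\|\phi\|_\lambda$. Constants $c,C$ may change from line to line, and $n$ is always large.

Let $\mathbf r=(r(X_i))_i$, and let $\boldsymbol\varepsilon$ be the vector of errors. Define

$$
(S_h)_{ij}=\frac{K_h(X_i,X_j)\mathbb 1_{j\ne i}}{\sum_{l\ne i}K_h(X_i,X_l)},\qquad
(\ell_h)_j=\frac{K_h(x,X_j)}{\sum_lK_h(x,X_l)},
$$

$$
\mathbf b_h=S_h\mathbf r-\mathbf r,\qquad \mathbf w_h=(I-S_h)^\top\mathbf b_h,\qquad A_h=(I-S_h)^\top(I-S_h)-I .
$$

Since $S_h$ has zero diagonal, $\operatorname{tr}A_h=\|S_h\|_{\rm HS}^2$. Therefore

$$
\Psi(h):=\mathrm{CV}(h)-|\boldsymbol\varepsilon|^2
=|\mathbf b_h|^2+\|S_h\|_{\rm HS}^2-2\langle\mathbf w_h,\boldsymbol\varepsilon\rangle+\big(\boldsymbol\varepsilon^\top A_h\boldsymbol\varepsilon-\operatorname{tr}A_h\big). \tag{6.1}
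$$

Given the speed $v$, choose $\tau_n$ such that

$$\log n\ll\tau_n\ll n\underline h_n^d,\qquad\tau_n\le\min(\sqrt n,\ v\log^2n). \tag{6.2}$$

Under (U) we can and do also require $v\ll\tau_n$.

In the setting of Theorem 3.1 we also need a partition of $\mathcal M$. Choose $\delta_n$ with $\underline h_n\le\delta_n\ll\rho$. If $\varepsilon$ is not Gaussian, let $\delta_n/\rho\to0$ so slowly that

$$\delta_n^{-3d}\ll nv, \tag{6.3}$$

which is possible because $v^2\ll n$. The *cells* are the geodesic Voronoi cells of a maximal $\delta_n$-separated set. They have diameter at most $2\delta_n$ and volume of order $\delta_n^d$.

**Lemma 6.1.** *There are events $\Omega_n$, depending only on the design, with $\mathbb P(\Omega_n^c)\le e^{-\tau_n}$, on which the following hold uniformly in $h\in[\underline h_n,2\overline h_n]$, with nonrandom bounds on the error terms.*

*(i) For $G\in\{K,K^2,\mathbb 1_{[0,1]}\}$ and $y\in\{x,X_1,\dots,X_n\}$,*

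$$\sum_jG(\|X_j-y\|_{\mathcal E}/h)=(1+o(1))\,nh^df(y)\int_{\mathbb R^d} G(|w|)\,dw .$$

*In the setting of Theorem 3.1, each cell $\mathsf C$ contains $n_{\mathsf C}=(1+o(1))\,n\int_{\mathsf C}f$ design points.*

*(ii) $\|S_h\|_{\rm op}\le1+o(1)$, $\ \|S_h\|_{\rm HS}^2\sim\kappa Vh^{-d}$, and $nf(x)|\ell_h|^2\sim\kappa h^{-d}$.*

*(iii) $|\mathbf b_h|^2+\|S_h\|_{\rm HS}^2\sim R(h)$ and $|\mathbf w_h|^2=o(R(h))$.*

*(iv) $\sqrt n\,|\langle\ell_h,\mathbf r\rangle-r(x)|\le C\big(\sqrt n\,h^2+h\sqrt{\tau_nh^{-d}}\big)$.*

It suffices to prove the theorems for an arbitrary nonrandom sequence of designs whose $n$th member lies in $\Omega_n$. The conditional statements then follow from the Borel–Cantelli lemma. Since the sequence is arbitrary, the large deviation bounds are uniform on $\Omega_n$, and the unconditional statements follow from $v\ll\tau_n$. Except in the proof of Lemma 6.1, the design is fixed from now on.

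Call a sequence of events *$M$-likely* if their complements have probability $O(e^{-Mv})$. In the setting of Theorem 3.1, put

$$
\hat t=\frac{\widehat h_n}{\rho},\qquad\hat u=\frac{\widehat Z_n}{v},\qquad
\Phi_n(t)=\frac{\Psi(t\rho)}{v},\qquad
\Lambda_n(t)=\frac{\sqrt{nVf(x)}}{v}\langle\ell_{t\rho},\boldsymbol\varepsilon\rangle .
$$

The definition of $h_n$ gives

$$R(t\rho)/v=\kappa\big(t^{-d}+(\rho/h_n)^{d+4}\,d\,t^4/4\big)\longrightarrow R^\vartheta(t). \tag{6.4}$$

**Lemma 6.2.** *(i) For each $\eta>0$ there is $c>0$ such that $\mathbb P(|\widehat h_n/h_n-1|>\eta)\le e^{-cD_n}$.*

*(ii) In the setting of Theorem 3.1, for each $M$ there is $L_0$ such that the following event is $M$-likely: $\hat t\ge1/L_0$, $\ |\hat u-\Lambda_n(\hat t)|\le L_0v^{-1/4}$, and, if $\vartheta=1$, $\hat t\le L_0$.*

**Lemma 6.3.** *(i) If $H(\xi)<\infty$, then $\|m\|_\lambda^2\le2H(\xi)$ and*

$$\int|\phi|\,d|\nu-\lambda|\le(4H(\xi)+2)\|\phi\|_* .$$

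*The functions $\Phi_\xi$ and $\Lambda_\xi$ are continuous. If $\vartheta=0$ and $\nu(\{0\})=0$, then $\Phi_\xi(s)\to0$ as $s\to\infty$.*

*(ii) If $H(\xi_j)\le M$ for all $j$, there is $\xi$ with $H(\xi)\le\liminf H(\xi_j)$ such that, along a subsequence, $\Phi_{\xi_j}\to\Phi_\xi$ and $\Lambda_{\xi_j}\to\Lambda_\xi$ locally uniformly on $(0,\infty)$.*

*(iii) Suppose that $H(\xi)<\infty$, that $t>1/L_0$ minimizes $\Phi_\xi$, and that $\eta>0$. Then there are $\theta\in(0,\eta]$ and a profile $\xi'$, with the same $m$ and $\nu^\perp$, such that $H(\xi')\le H(\xi)+\eta$ and*

$$\Phi_{\xi'}(s)\ge\Phi_{\xi'}(t)+\theta\qquad\text{whenever } s\ge1/L_0,\ |s-t|\ge\eta .$$

We next attach a profile to the noise. Divide each cell $\mathsf C$ into $n_{\mathsf C}$ pieces $Q_i$ of equal volume, one for each $X_i\in\mathsf C$. Then $\operatorname{vol}Q_i\sim1/(nf(X_i))$ uniformly in $i$. Define an isometry $U:\mathbb R^n\to L^2(\mathcal M)$ by

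$$U\mathbf c=\sum_ic_i(\operatorname{vol}Q_i)^{-1/2}\mathbb 1_{Q_i}.$$

Put $\mathsf L=\sqrt{-\Delta}$. A *subdivision* $\mathcal P$ is a finite sequence $0=\omega_0<\dots<\omega_{l^*}$, with bands $B_l=[\omega_{l-1},\omega_l)$. "Sufficiently fine" means that its mesh and $1/\omega_{l^*}$ are sufficiently small. Let $\Pi_l=\mathbb 1_{B_l}(\rho\mathsf L)$ be the corresponding spectral projections.

Let $\phi^{\mathcal P}$ equal the $\lambda$-mean of $\phi$ on each band, and zero beyond $\omega_{l^*}$. As $\mathcal P$ becomes fine,

$$\sup_{1/L\le t\le L}\big(\|k_t^{\mathcal P}-k_t\|_*+\|a_t^{\mathcal P}-a_t\|_*\big)\to0\qquad\text{for each }L . \tag{6.5}$$

A profile is *$\mathcal P$-simple* if $\nu^\perp=0$ and $(m,q)$ is constant on each band and equal to $(0,1)$ beyond $\omega_{l^*}$. These profiles form the space $(\mathbb R\times[0,\infty))^{l^*}$, and $\Phi_\xi$, $\Lambda_\xi$ are defined on all of it. The *empirical profile* $\hat\xi$ is the $\mathcal P$-simple profile with values

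$$
\hat m_l=\frac{\sqrt V\,(\Pi_lU\boldsymbol\varepsilon)(x)}{v\,\lambda(B_l)},\qquad
\hat q_l=\frac{|\Pi_lU\boldsymbol\varepsilon|^2}{v\,\lambda(B_l)} .
$$

The next two lemmas hold in the setting of Theorem 3.1.

**Lemma 6.4.** *For each $\mathcal P$, $\hat\xi$ satisfies the LDP in the space of $\mathcal P$-simple profiles, with speed $v$ and good rate function $H$.*

**Lemma 6.5.** *Let $M,\eta>0$.*

*(a) For each $L\ge1$ and every sufficiently fine $\mathcal P$, it is $M$-likely that*

$$\sup_{1/L\le t\le L}\big(|\Phi_n(t)-\Phi_{\hat\xi}(t)|+|\Lambda_n(t)-\Lambda_{\hat\xi}(t)|\big)\le\eta .$$

*(b) Let $\omega_*>0$ and $\Pi_*=\mathbb 1_{[0,\omega_*)}(\rho\mathsf L)$. For every sufficiently large $L$, it is $M$-likely that, for all $t\in[L,\overline h_n/\rho]$,*

$$|\Lambda_n(t)|\le\eta,\qquad\Phi_n(t)\ge-|\Pi_*U\boldsymbol\varepsilon|^2/v-\eta .$$

Lemmas 6.1–6.5 are proved in Section 7.

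### Proof of Theorem 3.1

*The rate function is good.* If $H(\xi)\le M$, Lemma 6.3(i) gives

$$|\Phi_\xi(s)-R^\vartheta(s)|\le C_M(1+s^{-d/2}),\qquad|\Lambda_\xi(s)|\le\sqrt{2\kappa M}\,s^{-d/2}.$$

Comparison with $s=1$ shows that the minimizers of $\Phi_\xi$ are bounded away from $0$, and also from $\infty$ if $\vartheta=1$. If $\vartheta=0$ and a sequence in a level set has $t_j\to\infty$, then $u_j\to0$. Together with Lemma 6.3(ii), this shows that the level sets are compact and that finite infima in (3.1) are attained.

Only $(0,\lambda)$ has zero cost. Hence $I_1$ vanishes only at $(1,0)$, and $I_0$ only at $(\infty,0)$.

*Upper bound.* Let $F$ be closed and $0<M<\inf_FI_\vartheta$. There is $L$ such that, on an $M$-likely event, $(\hat t,\hat u)\in F$ implies $\hat t\in[1/L,L]$. For $\vartheta=1$ this is Lemma 6.2(ii). For $\vartheta=0$, the set $F$ misses a neighborhood of $(\infty,0)$, and we also use the bound on $\Lambda_n$ in Lemma 6.5(b).

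For each integer $j\ge L$, take $\mathcal P_j$ from Lemma 6.5(a), with window $[1/j,j]$ and accuracy $1/j$. Let $\Gamma_j$ be the set of $\mathcal P_j$-simple profiles $\xi$ for which some $(t,u)\in F$ with $t\in[1/L,L]$ satisfies

$$|\Lambda_\xi(t)-u|\le2/j,\qquad\Phi_\xi(t)\le\Phi_\xi(s)+3/j\quad\text{for all }s\in[1/j,j].$$

This set is closed. Since $\hat t$ minimizes $\Phi_n$ up to $o(1)$, on an $M$-likely event $(\hat t,\hat u)\in F$ implies $\hat\xi\in\Gamma_j$. By Lemma 6.4,

$$\limsup_n v^{-1}\log\mathbb P\big((\hat t,\hat u)\in F\big)\le-\min\big(M,\ \inf_{\Gamma_j}H\big).$$

Suppose that $\inf_{\Gamma_j}H<M$ for all $j$. Lemma 6.3(ii) then yields $\xi$ and $(t,u)\in F$ such that $H(\xi)\le M$, $\Lambda_\xi(t)=u$, and $t$ minimizes $\Phi_\xi$. This contradicts $M<\inf_FI_\vartheta$. The upper limit is therefore at most $-M$, as required.

*Lower bound.* If $\vartheta=0$, the upper bound and goodness show that every neighborhood of $(\infty,0)$ has probability tending to one. It remains to treat an open set $O$ containing a point $(t,u)$ with $t<\infty$ and $I_\vartheta(t,u)<\infty$.

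Let $\xi$ attain (3.1). It has no atom at $0$, since removing such an atom lowers $H$ and changes $\Phi_\xi$ only by a constant. Put $M=H(\xi)+3$. Take $0<\eta<\min(1,t)$ so small that

$$|s-t|<\eta,\quad|u'-\Lambda_\xi(s)|\le\eta\quad\Longrightarrow\quad(s,u')\in O .$$

Take $L_0$ from Lemma 6.2(ii), enlarged so that $1/L_0<t-\eta$ and $t+\eta<L_0$. Then take $\xi'=(m,\nu')$ and $\theta$ from Lemma 6.3(iii).

If $\vartheta=1$, put $L=L_0$. If $\vartheta=0$, then $\Phi_{\xi'}(s)\to0$ at infinity, so $\Phi_{\xi'}(t)\le-\theta$. In this case choose $\omega_*$ with $\nu'([0,\omega_*))<\theta/8$, and then $L\ge L_0$ from Lemma 6.5(b) with accuracy $\theta/8$.

Let $\mathcal P$ be a subdivision, containing $\omega_*$ if $\vartheta=0$. Let $\mathcal O$ be the open set of $\mathcal P$-simple profiles $\tilde\xi=(\tilde m,\tilde\nu)$ such that

$$\sup_{[1/L,L]}\big(|\Phi_{\tilde\xi}-\Phi_{\xi'}|+|\Lambda_{\tilde\xi}-\Lambda_{\xi'}|\big)<\theta/8$$

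and, if $\vartheta=0$, $\tilde\nu([0,\omega_*))<\theta/8$.

Let $\bar\xi$ be the $\mathcal P$-simple profile obtained by averaging $m$ and $\nu'$ over the bands. Then

$$\Phi_{\bar\xi}(s)-\Phi_{\xi'}(s)=\int(a_s^{\mathcal P}-a_s)\,d(\nu'-\lambda),\qquad
\Lambda_{\bar\xi}(s)-\Lambda_{\xi'}(s)=\int(k_s^{\mathcal P}-k_s)\,m\,d\lambda .$$

By (6.5) and Lemma 6.3(i), we can take $\mathcal P$ so fine that $\bar\xi\in\mathcal O$ and Lemma 6.5(a) applies with accuracy $\theta/8$. Jensen's inequality and the bound $\psi(m,q+c)\le\psi(m,q)+c/2$, $c\ge0$, give $H(\bar\xi)\le H(\xi')$. By Lemma 6.4,

$$\mathbb P(\hat\xi\in\mathcal O)\ge e^{-v(H(\xi)+2\eta)} .$$

Intersecting with the $M$-likely events above changes this probability by a factor $1+o(1)$. On the intersection,

$$|\Phi_n-\Phi_{\xi'}|+|\Lambda_n-\Lambda_\xi|\le\theta/4\quad\text{on }[1/L,L].$$

Thus $\Phi_n(s)\ge\Phi_n(t)+\theta/2$ for all $s\in[1/L_0,L]$ with $|s-t|\ge\eta$. If $\vartheta=0$, the same holds for $s>L$, because then $\Phi_n(s)\ge-\theta/4$ while $\Phi_n(t)\le-3\theta/4$. Lemma 6.2(ii) excludes $\hat t<1/L_0$, and also $\hat t>L$ when $\vartheta=1$.

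It follows that $|\hat t-t|<\eta$ and $|\hat u-\Lambda_\xi(\hat t)|\le\eta$, so $(\hat t,\hat u)\in O$. Letting $\eta\downarrow0$ proves the lower bound. $\square$

### Proof of Theorem 3.2

(i) First keep only the constraints at finitely many points $s_1,\dots,s_j$. The function

$$(y,u)\mapsto\inf\big\{H(\xi):\ \Lambda_\xi(t)=u,\ \ \Phi_\xi(t)-\Phi_\xi(s_i)\le y_i,\ i\le j\big\}$$

is proper and convex, and it is lower semicontinuous by Lemma 6.3(ii). It therefore equals its biconjugate. Its value at $(0,u)$ is the supremum, over $\alpha\in\mathbb R$ and $\pi\ge0$ carried by $\{s_i\}$, of

$$
\alpha u+\frac12\int\big(R^\vartheta(t)-R^\vartheta(s)\big)\pi(ds)+\inf_\xi\Big\{H(\xi)+\frac12\int g_\pi\,d(\nu-\lambda)-\alpha\int k_tm\,d\lambda\Big\}.
$$

If $\inf g_\pi<-1$, large atoms make the inner infimum $-\infty$. The displayed expression is concave in $(\alpha,\pi)$ and vanishes at $(0,0)$. Multiplying $(\alpha,\pi)$ by a factor slightly less than one thus shows that it suffices to consider $\inf g_\pi>-1$.

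In that case pointwise minimization gives $\nu^\perp=0$, $m=\alpha k_t/(1+g_\pi)$ and $q-m^2=1/(1+g_\pi)$. The inner infimum equals

$$\frac12\int\big(\log(1+g_\pi)-g_\pi\big)d\lambda-\frac{\alpha^2}2\int\frac{k_t^2}{1+g_\pi}\,d\lambda .$$

Maximizing in $\alpha$ gives the stated formula for this finite set of constraints. As the set increases to a dense subset of $(0,\infty)$, the constrained infima increase to $I_\vartheta(t,u)$, by Lemma 6.3(ii).

(ii) Let $\vartheta=0$. For $\varsigma>0$, let $\xi^\varsigma$ have components $m(\varsigma\,\cdot)$ and $B\mapsto\varsigma^{-d}\nu(\varsigma B)$. Then

$$H(\xi^\varsigma)=\varsigma^{-d}H(\xi),\qquad\Phi_{\xi^\varsigma}(\varsigma s)=\varsigma^{-d}\Phi_\xi(s),\qquad\Lambda_{\xi^\varsigma}(\varsigma s)=\varsigma^{-d}\Lambda_\xi(s).$$

This proves the scaling identity. For either $\vartheta$, replacing $m$ by $-m$ or by $0$ shows that $I_\vartheta(t,-u)=I_\vartheta(t,u)\ge I_\vartheta(t,0)$. The two formulas for the infima follow. We saw above that $\gamma_K>0$, and (3.2) gives $c_K\ge\sqrt{\gamma_K/(2\kappa)}$.

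For finiteness, take $m=Ae^{-\omega^2}$ and $\nu=(1+m^2)\lambda$, with $A>0$. Then $H(\xi)<\infty$, and $\Lambda_\xi>0$ by Parseval's identity. Since $a(0)=-1$, we can choose $s$ small and then $A$ large so that $\Phi_\xi(s)<0$. The function $\Phi_\xi$ tends to $\infty$ at $0$ and to $0$ at $\infty$, so it has a minimizer. By scaling, $I_0(1,u)<\infty$ for some $u>0$.

(iii) Keep this $\xi$, and let $\Phi^0$ be its curve for $\vartheta=0$. For $\vartheta=1$,

$$\Phi_{\xi^\varsigma}(\varsigma s)=\varsigma^{-d}\big(\Phi^0(s)+\kappa d\,\varsigma^{d+4}s^4/4\big).$$

For small $\varsigma$, the right side has a minimizer $s_\varsigma$ in the compact set $\{\Phi^0\le\frac12\min\Phi^0\}$. Put $t=\varsigma s_\varsigma$ and $u=\varsigma^{-d}\Lambda_\xi(s_\varsigma)$. Then $u\ge c\varsigma^{-d}$ and $I_1(t,u)\le\varsigma^{-d}H(\xi)$. Now let $\varsigma\to0$. $\square$

### Proof of Theorem 3.3

Fix $\eta\in(0,1/2)$, and put $\mathcal H=[(1-\eta)h_n,(1+\eta)h_n]$ and $n_*=nh_n^d$. Since $v\ll D_n$, Lemma 6.2(i) shows that $\widehat h_n\in\mathcal H$ is $M$-likely for every $M$. On this event, by Lemma 6.1(iv) and (6.2), the bias contributes to $\widehat Z_n$ at most $C\sqrt{D_n}(1+h_n\sqrt{\tau_n})=o(z_n)$.

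By Lemma 6.1(i), the noise term at bandwidth $h$, divided by $z_n$, is

$$N(h)=\frac{\alpha(h)\Theta(h)}{\sqrt{vn_*}},\qquad\Theta(h)=\sum_iK_h(x,X_i)\varepsilon_i,$$

where $\alpha(h_n)$ is bounded and $|\alpha(h)-\alpha(h_n)|\le C\eta$ on $\mathcal H$.

Order the design points by their distance to $x$. Let $\Sigma_j$ be the sum of the first $j$ errors, and let $j(s)$ be the number of points within distance $s$. Write $K(u)=\varkappa([u,1])$ for a measure $\varkappa$ on $[0,1]$ of mass $K(0)$. Then

$$\Theta(h)=\int\Sigma_{j(sh)}\,\varkappa(ds).$$

For $h\in\mathcal H$ and $s\le1$, we have $j(sh)\le Cn_*$ and $|j(sh)-j(sh_n)|\le C\eta n_*$. This follows from Lemma 6.1(i) for $s\ge\eta$, and from monotonicity for $s<\eta$.

Cut the indices into $O(1/\eta)$ blocks of length about $\eta n_*$, and apply Doob's inequality to the exponentials of the partial sums in each block. Together with the sub-Gaussian bound for $\Theta(h_n)$, this gives, for each $\delta>0$,

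$$\mathbb P\Big(\sup_{h\in\mathcal H}|N(h)-N(h_n)|>\delta\Big)\le C\eta^{-1}e^{-c\delta^2v/\eta}.$$

Since $\eta$ is arbitrary, $\widehat Z_n/z_n$ and $N(h_n)$ are exponentially equivalent at speed $v$.

Finally, $vN(h_n)=\sum_ic_i\varepsilon_i$ with $\sum_ic_i^2\sim v$ and $\max_i|c_i|=O(z_n/\sqrt n)$. If $z_n\ll\sqrt n$ or $\varepsilon$ is Gaussian, it follows that $v^{-1}\log\mathbb Ee^{svN(h_n)}\to s^2/2$ for all real $s$. The Gärtner–Ellis theorem and [8, Theorem 4.2.13] complete the proof. $\square$

### Proof of Corollaries 4.1–4.3

Note that $D_n\ll\sqrt n$ exactly when $d\le3$. Corollaries 4.1 and 4.2 follow from Theorems 3.1 and 3.2 by the contraction principle. For Corollary 4.2(ii), take $\rho_n=(V/z_n)^{1/d}$.

For Corollary 4.3, put $z_n=\sqrt{nVf(x)}/(\sigma w_n)$. Then $\sqrt{D_n}\ll z_n\ll\sqrt n$ and $z_n/D_n\asymp n^{(4-d)/(2d+8)}/w_n$. The principle in question is the conclusion of Theorem 3.3, so it holds if $z_n/D_n\to0$.

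Otherwise $d\le3$, and $z_n/D_n$ tends to a limit in $(0,\infty]$ along a subsequence. If the limit is finite, uniqueness of rate functions would force $J(u)=u^2/(2\kappa)$, contrary to Theorem 3.2(iii). If it is infinite, Corollary 4.2(ii) gives $\log\mathbb P(\widehat Z_n>z_n)=o(z_n^2/D_n)$ along the subsequence, and the principle fails again. $\square$

## 7. PROOF OF THE TECHNICAL LEMMAS

### Proof of Lemma 6.1

A unit-speed geodesic has acceleration orthogonal to its velocity. Hence, uniformly in $y$,

$$\|\exp_yw-y\|_{\mathcal E}=|w|(1+O(|w|^2)). \tag{7.1}$$

The volume density in these coordinates is $1+O(|w|^2)$. By compactness, small balls of $\mathcal E$ centered on $\mathcal M$ meet $\mathcal M$ only inside such charts. For the monotone functions $G$ in (i), replacing $G(\|\exp_yw-y\|_{\mathcal E}/h)$ by $G(|w|/h)$ therefore costs $O(h^{d+2})$ in $L^1$. Taylor's formula gives

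$$
\mathbb EG(\|X-y\|_{\mathcal E}/h)\sim h^df(y)\int G(|w|)\,dw,\qquad
\mathbb E\big[K_h(y,X)(r(X)-r(y))\big]=h^{d+2}f(y)(\beta(y)+o(1)). \tag{7.2}
$$

Put $n_h=nh^d$, and use a geometric grid of ratio $1+1/n$ covering $[\underline h_n,5\overline h_n]$. Apply Bernstein's inequality, conditionally on $X_i$ when $y=X_i$. As $\log n\ll\tau_n\ll n_h$, a union bound gives (i) on the grid and for the cells, outside an event of probability $e^{-3\tau_n}$. Monotonicity in $h$ extends (i) to all $h$. Hoeffding's inequality gives, with the same exceptional probability,

$$n^{-1}\sum_if(X_i)^{-1}\to V,\qquad n^{-1}\sum_i\beta(X_i)^2\to\int\beta^2f .$$

The row sums of $S_h$ equal $1$, and by (i) its column sums are $1+o(1)$. Schur's test and (i) now give (ii).

For (iii) and (iv), put $\phi_h^\pm(y,z)=K_h(y,z)(r(z)-r(y))^\pm$. These functions are nondecreasing in $h$ and bounded by $Ch\,\mathbb 1\{\|y-z\|_{\mathcal E}\le h\}$. Fix a sign and a grid point, let $\bar\phi(y,z)=\phi_h^\pm(y,z)-\mathbb E\phi_h^\pm(y,X)$, and consider the vector

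$$\Xi=\Big(\sum_{j\ne i}\bar\phi(X_i,X_j)\Big)_{i\le n}.$$

By Theorem A.2, it suffices to bound the tail of $|\sum_j\zeta_j|$, where $\zeta_j=(\bar\phi(X_i,X_j')\mathbb 1_{i\ne j})_{i\le n}$ and $(X_j')$ is an independent copy of the design.

Condition on a design $(X_i)$ satisfying (i) up to $5\overline h_n$. Every ball of radius $h$ then contains at most $Cn_h$ of its points. The $\zeta_j$ are independent and centered, and

$$
|\zeta_j|\le Ch\sqrt{n_h},\qquad\sum_j\mathbb E|\zeta_j|^2\le Ch^2nn_h,\qquad\sup_{|\mathbf c|=1}\sum_j\mathbb E\langle\mathbf c,\zeta_j\rangle^2\le Ch^2n_h^2 .
$$

The last bound follows from the Cauchy–Schwarz inequality

$$\Big(\sum_i|c_i|\phi_h^\pm(X_i,z)\Big)^2\le Ch^2n_h\sum_ic_i^2\,\mathbb 1\{\|X_i-z\|_{\mathcal E}\le h\}.$$

Theorem A.3 now shows that, outside probability $Ce^{-3\tau_n}$,

$$|\Xi|^2/n_h^2\le Ch^2(h^{-d}+\tau_n). \tag{7.3}$$

Likewise, Bernstein's inequality gives $|\sum_j\bar\phi(x,X_j)|\le Ch\sqrt{n_h\tau_n}$. Take a union bound over the grid and the two signs.

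Between consecutive grid points, $\mathbb E\phi_h^\pm(y,X)$ changes by $O(h^{d+1}(n^{-1}+h^2))$. By monotonicity, both estimates extend to all $h$, with an extra error $O(h/n+h^3)$ per coordinate after division by $n_h$. With (7.2), this proves (iv).

By (6.2),

$$h^2\tau_n\le\sqrt{nh^4}\le C\sqrt{R(h)} . \tag{7.4}$$

Since $\inf_hR(h)\to\infty$, the right side of (7.3) is $o(R(h))$. Therefore, with $\boldsymbol\beta=(\beta(X_i))_i$,

$$|\mathbf b_h-h^2\boldsymbol\beta|^2=o(R(h)).$$

This proves the first part of (iii). The column sums of $S_h$ tend to one and $\beta$ is uniformly continuous, so the entries of $(I-S_h)^\top\boldsymbol\beta$ tend to zero uniformly. This proves the second part. $\square$

### Proof of Lemma 6.2

We first record a simultaneous form of Theorem A.1. Let $E_h$ be $n\times n$ matrices and $e_h$ vectors, indexed by an interval of bandwidths. Suppose that the interval splits into at most $n^C$ pieces, on each of which all entries are $n^C$-Lipschitz. Then, for $\log n\le\tau\le n^{3/2}$, with probability at least $1-e^{-\tau}$ and for all $h$,

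$$
\begin{aligned}
|\boldsymbol\varepsilon^\top E_h\boldsymbol\varepsilon-\operatorname{tr}E_h|&\le C\big(\|E_h\|_{\rm HS}\sqrt\tau+\|E_h\|_{\rm op}\tau+n^{-1}\big),\\
|\langle e_h,\boldsymbol\varepsilon\rangle|&\le C\big(|e_h|\sqrt\tau+n^{-1}\big).
\end{aligned} \tag{7.5}
$$

Indeed, apply Theorem A.1 on a net of polynomial size that approximates all entries within $n^{-5}$, and use $\mathbb P(|\boldsymbol\varepsilon|>n)\le e^{-cn^2}$. All families used below have the required regularity. The reason is that $S_h$ and $\ell_h$ can jump only when $h$ is a distance between two of the points $x,X_1,\dots,X_n$, and their denominators exceed one.

By Lemma 6.1, $\|A_h\|_{\rm op}\le4$ and $\|A_h\|_{\rm HS}^2\le Ch^{-d}$. Hence (6.1) and (7.5) give, for fixed $\eta'\in(0,1/2]$ and all $h$,

$$|\Psi(h)-R(h)|\le\eta'R(h)+C\tau/\eta'$$

with probability at least $1-e^{-\tau}$. On this event,

$$(1-\eta')R(\widehat h_n)\le(1+\eta')R(h_n)+C\tau/\eta' .$$

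With $\tau=\eta'^2D_n$ we get $R(\widehat h_n)\le(1+C\eta')R(h_n)$. Since $R(th_n)=D_nR^1(t)$, this proves (i) when $\eta'$ is small.

With $\eta'=1/2$ and $\tau=Mv$ we get $R(\widehat h_n)\le C_Mv$. The bounds on $\hat t$ follow from (6.4). By Lemma 6.1(iv) and (7.4), the bias part of $\widehat Z_n$ is at most $CR(\widehat h_n)^{3/4}$. This proves (ii). $\square$

### Proof of Lemma 6.3

(i) The bound on $m$ follows from $\psi\ge m^2/2$. For $|\alpha|\le1/4$,

$$\sup_{q>0}\{\alpha(q-1)-\psi(0,q)\}=-\alpha-\tfrac12\log(1-2\alpha)\le2\alpha^2 .$$

Apply this with $\alpha=\pm\theta|\phi|$, where $\theta=(4\|\phi\|_\infty+\|\phi\|_\lambda)^{-1}$. On the singular part use $\theta|\phi|\le1/2$. We obtain

$$\theta\int|\phi|\,d|\nu-\lambda|\le H(\xi)+2\theta^2\|\phi\|_\lambda^2,$$

which implies the stated inequality. Continuity follows because $s\mapsto k_s$ and $s\mapsto a_s$ are continuous for $\|\cdot\|_*$.

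For the last assertion, split the integral at $\omega_*>0$. The part over $[0,\omega_*)$ is at most $3(\nu+\lambda)([0,\omega_*))$ in absolute value, while $\|a_s\mathbb 1_{[\omega_*,\infty)}\|_*\to0$ as $s\to\infty$. Then let $\omega_*\downarrow0$.

(ii) By (i), along a subsequence realizing the lower limit, $m_j\to m$ weakly in $L^2(\lambda)$ and $\nu_j\to\nu$ vaguely. Apply Theorem A.6 to the measures $(m_j\lambda,\nu_j-\lambda)$ and to $F(m,z)=\psi(m,1+z)$. Since $F_\infty(0,1)=1/2$, it gives $H(\xi)\le\liminf H(\xi_j)$.

The functionals $\phi\mapsto\int\phi\,d(\nu_j-\lambda)$ and $\phi\mapsto\int\phi\,m_j\,d\lambda$ are equicontinuous for $\|\cdot\|_*$ and converge on $C_c([0,\infty))$. They therefore converge uniformly on compact subsets of its closure. The sets $\{a_s\}$ and $\{k_s\}$, $1/L\le s\le L$, are such subsets.

(iii) The function $p=q-m^2$ is positive almost everywhere and locally integrable. For bounded measurable $\phi$ with compact support in $(0,\infty)$, put

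$$F_\phi(s)=\int a_s\,p\,\phi\,d\lambda .$$

We claim that these functions are dense in $C_0([1/L_0,\infty))$. Let $\varpi$ be a finite signed measure that annihilates them all. Then $\int a(s\omega)\,\varpi(ds)=0$ for almost every $\omega$.

For $0<z<d/2$, the integral $c(z)=\int_0^\infty\omega^{z-1}a(\omega)\,d\omega$ converges absolutely, since $a$ is bounded and belongs to $L^2(\lambda)$. Fubini's theorem gives

$$c(z)\int s^{-z}\,\varpi(ds)=0 .$$

As $z\downarrow0$, $zc(z)\to a(0)=-1$. Hence $\int s^{-z}\varpi(ds)=0$ for all small $z>0$. Uniqueness of Laplace transforms, in the variable $\log s$, gives $\varpi=0$. The claim follows from the Hahn–Banach theorem.

Take a continuous function equal to $-3$ at $t$ and to $0$ outside $(t-\eta,t+\eta)$, and approximate it within $1$ by some $F_\phi$. Then $F_\phi(s)\ge F_\phi(t)+1$ whenever $s\ge1/L_0$ and $|s-t|\ge\eta$.

For small $\theta>0$, put $\nu'=\nu+\theta p\phi\,\lambda$. Then $\Phi_{\xi'}=\Phi_\xi+\theta F_\phi$, and

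$$H(\xi')-H(\xi)=\frac12\int\big(\theta p\phi-\log(1+\theta\phi)\big)\,d\lambda\longrightarrow0\qquad(\theta\downarrow0).\qquad\square$$

### Proof of Lemma 6.4

Let $g$ denote geodesic distance. For a function $G$ on $[0,\infty)$, put $G^{(h)}(y,z)=h^{-d}G(g(y,z)/h)$. For an integral kernel $F$ on $\mathcal M^2$, put

$$[F]_h=\sup_y\|F(y,\cdot)\|_{L^1}+\sup_z\|F(\cdot,z)\|_{L^1}+h^{d/2}\sup_y|F(y,\cdot)| .$$

Then $\|F\|_{\rm op}\le[F]_h$ and $\|F\|_{\rm HS}\le\sqrt Vh^{-d/2}[F]_h$. With $G_s(w)=(4\pi s)^{-d/2}e^{-w^2/(4s)}$, Theorem A.5 gives, for each $s>0$,

$$\big[e^{sh^2\Delta}-G_s^{(h)}\big]_h\to0\qquad(h\to0). \tag{7.6}$$

Let $P$ be the orthogonal projection onto the functions that are constant on each cell, and let $\Pi=\sum_l\Pi_l$. The kernel of $(I-P)G_1^{(\rho)}$ is bounded in absolute value by $C(\delta_n/\rho)G_2^{(\rho)}$. By (7.6), $\|(I-P)e^{\rho^2\Delta}\|_{\rm op}\to0$. Since $\|e^{-\rho^2\Delta}\Pi\|_{\rm op}$ stays bounded,

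$$\|(I-P)\Pi\|_{\rm op}\to0 . \tag{7.7}$$

By Theorem A.5, $\operatorname{rank}\Pi_l\sim v\lambda(B_l)$ and $\Pi_l(x,x)\sim v\lambda(B_l)/V$. As $P\le UU^*\le I$, (7.7) also gives

$$\operatorname{tr}(U^*\Pi_lU)\sim v\lambda(B_l). \tag{7.8}$$

*Coupling with a white noise.* In the basis of normalized cell indicators, $PU\boldsymbol\varepsilon$ has the independent coordinates $\zeta_{\mathsf C}=n_{\mathsf C}^{-1/2}\sum_{X_i\in\mathsf C}\varepsilon_i$. Couple them with independent standard normal variables $\zeta'_{\mathsf C}$ as in Theorem A.4, taking $\zeta'_{\mathsf C}=\zeta_{\mathsf C}$ if $\varepsilon$ is Gaussian. Let $W$ be a white noise on $\mathcal M$ such that $PW$ has coordinates $\zeta'_{\mathsf C}$.

In the non-Gaussian case, let $N_n\asymp\delta_n^{-d}\gg v$ be the number of cells. By Theorem A.1, $\sum\zeta_{\mathsf C}^2\le CN_n$ outside probability $2e^{-N_n}$. Also $n_{\mathsf C}\ge cn/N_n$, and $N_n^2\ll n$ by (6.3). So on that event Theorem A.4 applies in every cell, and

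$$|P(U\boldsymbol\varepsilon-W)|^2\le\frac{CN_n}n\sum_{\mathsf C}(1+\zeta_{\mathsf C}^4)\le\frac{CN_n^3}n=o(v).$$

The operator $\Pi(I-P)$ has rank $O(v)$ and norm $o(1)$. By Theorem A.1, both $|\Pi(I-P)U\boldsymbol\varepsilon|^2$ and $|\Pi(I-P)W|^2$ are $o(v)$ on an $M$-likely event. Thus, for all $M,\eta>0$, it is $M$-likely that

$$|\Pi(U\boldsymbol\varepsilon-W)|^2\le\eta v .$$

Since $|(\Pi_l\phi)(x)|\le\Pi_l(x,x)^{1/2}|\Pi_l\phi|$, the vector $(\hat m_l,\sqrt{\hat q_l})_l$ is exponentially equivalent to its analogue built from $W$.

*The Gaussian computation.* The bands of $W$ are independent. In band $l$,

$$(\Pi_lW)(x)=\Pi_l(x,x)^{1/2}\zeta,\qquad|\Pi_lW|^2=\zeta^2+\chi^2,$$

where $\zeta$ is standard normal and $\chi^2$ is an independent chi-square variable with $\operatorname{rank}\Pi_l-1$ degrees of freedom. By Cramér's theorem, the pair $\big(\zeta/\sqrt{v\lambda(B_l)},\ \chi^2/(v\lambda(B_l))\big)$ satisfies the LDP with speed $v$ and good rate function

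$$\tfrac12\lambda(B_l)\,(m^2+p-1-\log p).$$

With $q=m^2+p$, this equals $\lambda(B_l)\psi(m,q)$. Summing over the bands proves the lemma. $\square$

### Proof of Lemma 6.5

*Step 1: comparison with the Laplace–Beltrami operator.* Fix $L\ge1$. All estimates in this step are uniform in $h\in[\rho/L,\overline h_n]$. By Lemma 6.1(i), the operator $T_h=US_hU^*$ has kernel

$$(1+o(1))\,h^{-d}K_h(X_i,X_j)\mathbb 1_{i\ne j}\quad\text{on }Q_i\times Q_j .$$

By (7.1) and $\delta_n\ll\rho$, there is $\iota_n\to0$ such that, for $(y,z)\in Q_i\times Q_j$ and $g=g(y,z)$,

$$|K_h(X_i,X_j)-K(g/h)|\le K\big((g/h-\iota_n)^+\big)-K(g/h+\iota_n).$$

The right side is bounded, and its integral in either variable is $o(h^d)$. Also $\operatorname{vol}Q_i=o(h^d)$. Hence $[T_h-K^{(h)}]_h\to0$. The same argument gives

$$\big|\sqrt{nf(x)}\,U\ell_h-K^{(h)}(x,\cdot)\big|=o(h^{-d/2}).$$

Linear combinations of the $G_s$ are dense among radial functions in $L^1\cap L^2(\mathbb R^d)$. Indeed, a radial function in $L^\infty+L^2$ that annihilates every $G_s$ vanishes, by uniqueness of Laplace transforms.

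Let $G$ be such a combination. Its Fourier transform $\varphi$ is a combination of the functions $e^{-s\omega^2}$. Normal coordinates show that

$$\limsup\,[K^{(h)}-G^{(h)}]_h\le2\|K-G\|_{L^1}+\|K-G\|_{L^2},$$

and (7.6) gives $[G^{(h)}-\varphi(h\mathsf L)]_h\to0$. Consequently, for each $\eta'\in(0,1)$ we can choose $\varphi$ with $\|\varphi-k\|_*\le\eta'$ and

$$
\|T_h-\varphi(h\mathsf L)\|_{\rm op}+h^{d/2}\|T_h-\varphi(h\mathsf L)\|_{\rm HS}+h^{d/2}\big|\sqrt{nf(x)}\,U\ell_h-\varphi(h\mathsf L)(x,\cdot)\big|\le\eta' . \tag{7.9}
$$

Put $\mathsf A_h=UA_hU^*=T_h^*T_h-T_h-T_h^*$. The first two bounds in (7.9) then hold, with $C\eta'$ in place of $\eta'$, for $\mathsf A_h-(\varphi^2-2\varphi)(h\mathsf L)$.

*Step 2: proof of (a).* Take $\mathcal P$ so fine that the supremum in (6.5) is at most $\eta'$. For $t\in[1/L,L]$, let $\phi$ be either of the functions

$$\varphi(t\,\cdot)-k_t^{\mathcal P},\qquad(\varphi^2-2\varphi)(t\,\cdot)-a_t^{\mathcal P}.$$

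Then $\|\phi\|_*\le C_L\eta'$. These functions are equicontinuous between the points of $\mathcal P$ and beyond the last one, and they have a common Gaussian majorant. By Theorem A.5, uniformly in $t$,

$$\|\phi(\rho\mathsf L)\|_{\rm HS}^2/v\to\|\phi\|_\lambda^2,\qquad\rho^d|\phi(\rho\mathsf L)(x,\cdot)|^2\to\|\phi\|_\lambda^2 .$$

Combine this with Step 1, and define

$$E_t=A_{t\rho}-U^*a_t^{\mathcal P}(\rho\mathsf L)U,\qquad e_t=\sqrt{nf(x)}\,\ell_{t\rho}-U^*\big[k_t^{\mathcal P}(\rho\mathsf L)(x,\cdot)\big].$$

We obtain $\|E_t\|_{\rm op}\le C_L\eta'$ and $\|E_t\|_{\rm HS}+|e_t|\le C_L\eta'\sqrt v$.

By (6.1), (6.4), Lemma 6.1(iii) and (7.8),

$$
\Phi_n(t)-\Phi_{\hat\xi}(t)=\frac{\boldsymbol\varepsilon^\top E_t\boldsymbol\varepsilon-\operatorname{tr}E_t-2\langle\mathbf w_{t\rho},\boldsymbol\varepsilon\rangle}{v}+o(1),\qquad
\Lambda_n(t)-\Lambda_{\hat\xi}(t)=\frac{\sqrt V\langle e_t,\boldsymbol\varepsilon\rangle}{v},
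$$

and $|\mathbf w_{t\rho}|=o(\sqrt v)$. By (7.5) with $\tau=Mv$, it is $M$-likely that both differences are at most $C_L(1+M)\eta'+o(1)$ in absolute value throughout $[1/L,L]$. A small enough $\eta'$ gives (a).

*Step 3: proof of (b).* Let $h=t\rho$ with $t\ge L$. By Lemma 6.1(ii),

$$\sqrt n\,|\ell_h|+\|A_h\|_{\rm HS}\le CL^{-d/2}\sqrt v .$$

The bound on $\Lambda_n$ follows from (7.5) when $L$ is large.

Put $\mathsf A_*=\Pi_*\mathsf A_h\Pi_*$ and $E_h=U^*(\mathsf A_h-\mathsf A_*)U$. Since $\eta'$ in Step 1 is arbitrary, $\|\mathsf A_h-a(h\mathsf L)\|_{\rm op}\to0$ uniformly. Therefore

$$\|E_h\|_{\rm op}\le\sup_{\omega\ge L\omega_*}|a(\omega)|+o(1),\qquad\|E_h\|_{\rm HS}\le CL^{-d/2}\sqrt v .$$

As $\operatorname{rank}\Pi_*=O(v)$, we also have $|\operatorname{tr}(U^*\mathsf A_*U)|\le CL^{-d/2}v$, with $C$ depending on $\omega_*$.

Now $A_h\ge-I$, so $\mathsf A_*\ge-\Pi_*$. By (7.5), for large $L$ it is $M$-likely that, for all these $h$,

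$$\boldsymbol\varepsilon^\top A_h\boldsymbol\varepsilon-\operatorname{tr}A_h\ge-|\Pi_*U\boldsymbol\varepsilon|^2-\eta v/2,\qquad
|\langle\mathbf w_h,\boldsymbol\varepsilon\rangle|=o\big(\sqrt{R(h)v}\big)=o(R(h)+v).$$

The first two terms of (6.1) add up to $(1+o(1))R(h)$. Substituting into (6.1) proves (b). $\square$

## APPENDIX A

We state here the published results used above.

**Theorem A.1** (Hanson–Wright and Hoeffding inequalities, see [25]). *Let $\boldsymbol\varepsilon$ have independent coordinates distributed as in (A3). There is $C$, depending only on their law, such that for every matrix $E$, vector $e$ and $\tau\ge1$, each of the inequalities*

$$|\boldsymbol\varepsilon^\top E\boldsymbol\varepsilon-\operatorname{tr}E|\le C(\|E\|_{\rm HS}\sqrt\tau+\|E\|_{\rm op}\tau),\qquad|\langle e,\boldsymbol\varepsilon\rangle|\le C|e|\sqrt\tau$$

*fails with probability at most $2e^{-\tau}$.*

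**Theorem A.2** ([7, Theorem 1]). *Let $(X_i)$ be independent, let $(X_i')$ be an independent copy, and let the functions $F_{ij}$ take values in a Banach space. For a universal $C$ and all $t>0$,*

$$\mathbb P\Big(\Big\|\sum_{i\ne j}F_{ij}(X_i,X_j)\Big\|\ge t\Big)\le C\,\mathbb P\Big(C\Big\|\sum_{i\ne j}F_{ij}(X_i,X_j')\Big\|\ge t\Big).$$

**Theorem A.3** (Talagrand's inequality, see [21]). *Let $\zeta_j$ be independent centered Euclidean vectors with $|\zeta_j|\le b$, and put $s^2=\sup_{|\mathbf c|=1}\sum_j\mathbb E\langle\mathbf c,\zeta_j\rangle^2$. For a universal $C$, with probability at least $1-e^{-\tau}$,*

$$\Big|\sum_j\zeta_j\Big|\le C\Big(\big(\textstyle\sum_j\mathbb E|\zeta_j|^2\big)^{1/2}+s\sqrt\tau+b\tau\Big).$$

**Theorem A.4** (quantile coupling [16, 20]). *Let $\varepsilon_i$ be i.i.d. with mean $0$, variance $1$ and a moment generating function finite near $0$. There are $c,C>0$ such that, for each $N$, the variable $\zeta=N^{-1/2}\sum_{i\le N}\varepsilon_i$ can be coupled with a standard normal variable $\zeta'$ so that*

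$$|\zeta-\zeta'|\le C(1+\zeta^2)/\sqrt N\qquad\text{whenever }|\zeta|\le c\sqrt N .$$

**Theorem A.5** ([22]; [5, Chapter VI]). *On a compact Riemannian manifold without boundary, for each $N$, the kernel of $e^{s\Delta}$ is, uniformly as $s\downarrow0$,*

$$\chi(g)(4\pi s)^{-d/2}e^{-g^2/(4s)}\sum_{j\le N}s^ju_j+O(s^{N+1-d/2}).$$

*Here $\chi$ is a cutoff equal to one near $0$, the functions $u_j(y,z)$ are smooth, and $u_0(y,y)=1$. If $(e_j)$ is an orthonormal basis with $-\Delta e_j=\mu_j^2e_j$, $\mu_j\ge0$, then as $\rho\downarrow0$,*

$$V^{-1}\rho^d\sum_j\delta_{\rho\mu_j}\to\lambda,\qquad\rho^d\sum_je_j(x)^2\delta_{\rho\mu_j}\to\lambda .$$

*The convergence holds vaguely and against each function $e^{-s\omega^2}$, $s>0$.*

**Theorem A.6** ([1, Theorem 2.34]). *Let $F:\mathbb R^2\to[0,\infty]$ be convex and lower semicontinuous with $F(0)=0$, and put $F_\infty(z)=\lim_{s\to\infty}F(sz)/s$. Let $\lambda$ be a nonnegative Radon measure on $\mathbb R$. For an $\mathbb R^2$-valued Radon measure with Lebesgue decomposition $\mu=\phi\lambda+\mu^\perp$, the functional*

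$$\int F(\phi)\,d\lambda+\int F_\infty\Big(\frac{d\mu^\perp}{d|\mu^\perp|}\Big)\,d|\mu^\perp|$$

*is sequentially lower semicontinuous under vague convergence.*
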